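# Optimal Integration of Subgroup Survival Curves from Large External Studies for the Cox Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Registries often publish survival probabilities within subgroups formed by categorizing covariates, and these can sharpen a Cox regression fitted to a smaller study. We determine how much can be gained. Let $\rho$ be the ratio of the external to the internal sample size. For a fixed cross-classification with complete Kaplan–Meier curves, the best possible gain in precision is of order $(\log\rho/\log\log\rho)^2$ with one continuous covariate, of order $\log\log\rho$ with two, and bounded with three or more. This is so although the true curves identify every coefficient. More generally, we find the minimax rate jointly in $\rho$, the number of reporting times and the number of categories. A noniterative update attains it with no relation assumed between the two baseline hazards, and the lower bound holds even if both are known. With fine categories and at least three continuous covariates of equal effect, replacing one survival probability per subgroup by the entire curves reduces the asymptotic variance by less than 13%.

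## 1. Introduction

Biomedical studies that record detailed covariates are usually small. Disease registries can be thousands of times larger, but they typically release only survival probabilities tabulated by categories of variables such as age and tumor size. An investigator who combines the two sources needs to know what the size of the registry is worth. A registry needs to know whether to publish more time points or finer categories.

Several methods for combining such sources are available. Huang et al. (2016) incorporated subgroup $t$-year survival probabilities into the Cox model, allowing the two baseline hazards to differ by a constant factor. Gao and Chan (2023) obtained noniterative updates for semiparametric models. Zhang et al. (2020) accounted for sampling error in the summaries, and Zang et al. (2023) did so for semiparametric models. In the simulations of Zang et al., the gain increases with the external sample size. They leave open the case in which the summary or the external nuisance parameter is infinite-dimensional.

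Other work concerns the limits of integration. Hu et al. (2022) derived the efficiency bound for a fixed vector of summaries and a fixed ratio of sample sizes. Nan et al. (2004) characterized the bound for Cox regression with missing covariates under fixed sampling probabilities. Huang et al. (2026) compared forms of aggregate data for parametric regression. Chen (2026) determined which parameters of tilted exponential families can be estimated at the rate of a massive auxiliary sample.

These results do not say how the gain grows when both the external study and its summary become large. In this study, we answer that question for the Cox model with matching upper and lower bounds. The summary may consist of whole curves, and the external baseline hazard may be an unknown function. The answer is governed by the number of continuous covariates, even for the coefficient of a binary treatment that the registry records exactly.

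Within a subgroup, the unreported part of the covariates acts as a frailty. The problem is therefore related to the mixed proportional hazards model, which can be identified (Elbers and Ridder, 1982) and yet have singular information (Hahn, 1994). Here the frailty distribution differs between subgroups and is sampled directly by the internal study. Our lower bound adapts moment matching (Lepski et al., 1999; Cai and Low, 2011). The three regimes parallel those of location models whose density jumps, vanishes linearly, or has finite Fisher information (Ibragimov and Has'minskii, 1981).

Section 2 gives the model, the estimator and the optimal rate. Section 3 applies the results to the choice of what to publish, and Section 4 discusses their scope. Proofs are in Web Appendix A.

## 2. Methods

### 2.1 Model and Data

Let $Z\in[0,1]^d\times\{0,1\}^{p-d}$ contain $d\ge1$ continuous and $p-d$ binary covariates, and let $W=\exp(\theta^{\rm T}Z)$. Given $Z$, the survival time $T$ has cumulative hazard $\Lambda(t)W$ in the internal study and $\Lambda_e(t)W$ in an independent external study. The distribution of $Z$ is unknown and common to both. Follow-up ends at time 1.

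The internal data are $n$ i.i.d. records $(Y,\Delta,Z)$, where $Y$ is the follow-up time and $\Delta$ is the event indicator. The external study has $N=\rho n$ i.i.d. subjects. It cuts each continuous covariate into $H\ge2$ equal intervals and cross-classifies all covariates, giving subgroups $\Omega_1,\dots,\Omega_K$ with $K=2^{p-d}H^d$. Write $p_k=\Pr(Z\in\Omega_k)$, and let $E_k$ denote expectation given $Z\in\Omega_k$. The external survival curves are
$$\beta_k(t)=E_k\exp\{-\Lambda_e(t)W\}.$$
The external study publishes its subgroup sizes and the Kaplan–Meier estimates $\tilde\beta_k(t)$ at $t=1/J,2/J,\dots,1$. We write $J=\infty$ when it publishes the entire curves. Fix $\kappa>1$.

**Assumption 1.** The density $f$ of $Z$ with respect to the uniform distribution, both baseline hazard rates, and $|\theta_1|,\dots,|\theta_d|$ lie in $[1/\kappa,\kappa]$. The other coefficients lie in $[-\kappa,\kappa]$.

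**Assumption 2.** Internal censoring is independent of $T$ given $Z$, and external censoring is independent of $(T,Z)$. In each study, the censoring time is at least 1 with conditional probability at least $1/\kappa$.

**Assumption 3.** The quantities $\rho$, $H$ and $J$ may depend on $n$, with $1\le\rho\le n^\kappa$ and $\log H=o(\log n)$.

Let $\mathcal P$ be the class of distributions satisfying Assumptions 1 and 2. Call $P\in\mathcal P$ *interior* if $f$ is Lipschitz and Assumption 1 holds with a constant smaller than $\kappa$.

If all covariates were binary, the ratios $\log\tilde\beta_k(1)/\log\tilde\beta_{k'}(1)$ would estimate the hazard ratios at rate $N^{-1/2}$. Categorizing continuous covariates does not destroy identification.

**Proposition 1.** *Within $\mathcal P$, the curves $\beta_1,\dots,\beta_K$ on $[0,1]$ determine $\theta$.*

### 2.2 A Noniterative Update

Let $\bar\rho=\min(\rho,n^{1/6})$. Let $m$ be the largest positive integer $j\le J$ with $(jH)^{3j}\le\bar\rho$, or $m=1$ if there is none. We use the $m$ reported times $t_j=j\lfloor J/m\rfloor/J$, with $t_j=j/m$ if $J=\infty$. Put $u_j=\Lambda_e(t_j)$.

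Let $\tilde\theta$ be the partial likelihood estimator, $n\hat{\mathcal I}$ its observed information, and $\hat E_k$ the average over internal subjects in $\Omega_k$. Each subgroup gives an estimate $\hat u_{kj}$ of $u_j$ through the monotone scalar equation
$$\hat E_k\exp\{-\hat u_{kj}\exp(\tilde\theta^{\rm T}Z)\}=\tilde\beta_k(t_j).$$
We correct $\tilde\theta$ using the disagreement among these estimates. Define
$$A_{kj}=E_k(We^{-u_jW}),\qquad B_{kj}=u_jE_k(Z^{\rm T}We^{-u_jW})/A_{kj},$$
and let $B$ be the $Km\times p$ matrix with rows $B_{kj}$. Let $\Gamma_0$ be block diagonal, with $k$th block $p_k^{-1}\operatorname{Cov}_k\{(e^{-u_jW}/A_{kj})_{j\le m}\}$. Call $\lambda\in\mathbb R^{Km}$ a *contrast* if $\sum_k\lambda_{kj}=0$ for every $j$, and let the columns of $D$ be an orthonormal basis of the contrasts. Put
$$\Gamma=\Gamma_0+(Km/\bar\rho)I,\qquad \Pi=D(D^{\rm T}\Gamma D)^{-1}D^{\rm T}.$$

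To obtain $\hat B,\hat\Gamma,\hat\Pi$, replace $E_k,p_k,\theta,u_j$ in block $k$ by $\hat E_k$, the internal subgroup proportion, $\tilde\theta$ and $\hat u_{kj}$. In the manner of Gao and Chan (2023) and Zang et al. (2023), we make a single update:
$$\hat\theta=\tilde\theta+(\hat{\mathcal I}+\hat B^{\rm T}\hat\Pi\hat B)^{-1}\hat B^{\rm T}\hat\Pi\hat u. \tag{1}$$
Set $\hat\theta=0$ if any ingredient is undefined.

### 2.3 The Optimal Rate

Define
$$\ell=\min\{j\ge1:(jH)^j\ge\rho\},\qquad r_d(j)=\begin{cases}j^2,&d=1,\\ 1+\log j,&d=2,\\ 1,&d\ge3,\end{cases}$$
and
$$R=\min\big[\rho,\;H^2\,r_d\{\min(J,\ell)\}\big]. \tag{2}$$

**Theorem 1.** *Under Assumptions 1–3, the minimax rate is $(nR)^{-1/2}$, in the following sense.*

*(a) For each $\varepsilon>0$ there is $C=C(p,\kappa,\varepsilon)$ such that*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}P\{\|\hat\theta-\theta\|>C(nR)^{-1/2}\}\le\varepsilon.$$

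*(b) There is $c=c(p,\kappa)>0$ such that, for every unit vector $v$ and every sequence of estimators $\check\theta$,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}P\{|v^{\rm T}(\check\theta-\theta)|\ge c(nR)^{-1/2}\}\ge1/3.$$
*This remains true when both baseline hazards are known and equal.*

Thus $R$ is the order of the best gain in precision over the internal study alone. Table 1 gives the case of a fixed cross-classification, for which $\ell\sim\log\rho/\log\log\rho$.

**Table 1.** Optimal gain with $H$ fixed, $J=\infty$ and $\rho\to\infty$.

| Continuous covariates | Order of $R$ | Minimax rate when $N=n^2$ |
|---|---|---|
| 1 | $(\log\rho/\log\log\rho)^2$ | $n^{-1/2}\log\log n/\log n$ |
| 2 | $\log\log\rho$ | $(n\log\log n)^{-1/2}$ |
| 3 or more | $1$ | $n^{-1/2}$ |

**Remark 1.** Informally, the curves reveal about $\min(J,\ell)$ moments of $W$ in each subgroup. Changing $\theta$ moves the distribution of $W$, and reweighting the covariates can restore those moments. The density of $W$ behaves like $x^{d-1}$ at distance $x$ from either end of its support. This makes the reweighting costly when $d=1$ and cheap when $d\ge3$.

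**Remark 2.** For $J=\infty$, the proof of (b) works locally around every interior $P$. It allows the registry to release each subject's follow-up time, event indicator and subgroup, so it covers every summary computed from those records. The perturbation of $f$ tends to zero together with each of its derivatives when $f$ is smooth. Hence no finite order of smoothness of $f$ changes the rate.

## 3. Application to Registry Reporting

Formula (2) shows that reporting more than $\ell$ times does not improve the rate, while refining the categories improves it quadratically. Within Assumption 3, the full gain $R\asymp\rho$ is attained exactly when $H$ is at least of order $\sqrt\rho$, and one reporting time then suffices. For necessity, $R\asymp\rho$ forces $H^2\ge c\rho/\log^2\rho$ for large $\rho$. Then $\ell\le3$, so $H^2\ge c\rho$.

For $d\ge3$, we can also bound the constant factor lost by reporting only one time. Let $\omega$ be the density of $\sum_{i\le d}|\theta_i|U_i$, where the $U_i$ are independent and uniform on $[0,1]$. Put
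$$\sigma^2=\sum_{i\le d}\theta_i^2/12,\qquad I_\omega=\int(\omega')^2/\omega,\qquad\Sigma_Z=\operatorname{Cov}(Z).$$
Call a sequence $P_n\in\mathcal P$ *local* to $P$ if $\theta_n\to\theta$, $f_n\to f$ in Lipschitz norm, and the Kullback–Leibler divergence of the law of the data from its law under $P$ stays bounded.

**Theorem 2.** *Let Assumptions 1–3 hold, with $P$ interior, $d\ge3$, $H\to\infty$ and $\rho/H^2\to\infty$.*

*(a) With $J=1$, under every local sequence,*
$$H\sqrt n(\hat\theta-\theta_n)\Rightarrow N(0,\sigma^2\Sigma_Z^{-1}).$$

*(b) Suppose an estimator that may use the entire curves satisfies $H\sqrt n(\check\theta-\theta_n)\Rightarrow N(0,\Sigma)$ under every local sequence. Then $\Sigma\ge I_\omega^{-1}\Sigma_Z^{-1}$.*

*The entire curves therefore improve precision over one reporting time by a factor of at most $\sigma^2I_\omega$.*

**Example 1 (Equal effects).** The factor $\sigma^2I_\omega$ is scale invariant. Take $d=3$ and $|\theta_1|=|\theta_2|=|\theta_3|=1$. Then $\omega$ is symmetric about $3/2$, equals $x^2/2$ on $[0,1]$, and equals $3/4-(x-3/2)^2$ on $[1,2]$. Hence
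$$\sigma^2I_\omega=\frac14\left(4+\int_{-1/2}^{1/2}\frac{4y^2}{3/4-y^2}\,dy\right)=\frac{\sqrt3}{2}\log(2+\sqrt3)<1.141.$$
The standardized Fisher information of an i.i.d. sum is nonincreasing in the number of summands (Artstein et al., 2004). The same bound therefore holds for every $d\ge3$ with equal $|\theta_i|$, $i\le d$. In these cases the entire curves reduce the variance by less than 13%.

## 4. Discussion

Once an external study is moderately large, its value for Cox regression is limited mainly by the coarseness of its categories. Further subjects and reporting times give at most polylogarithmic gains. Knowledge of the external baseline hazard does not affect the rate.

The results are asymptotic. The rule for $m$ was chosen for the proof and is conservative, and we have not studied finite-sample tuning. The constants in Theorem 1 depend on $\kappa$, so they are not uniform as a continuous covariate's coefficient approaches zero. We have not found the exact constants for $d=1,2$.

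The assumption that the covariate density is positive at the corners of the subgroups also matters. In the Cox simulation of Zang et al. (2023), a normal covariate is cut only at zero. Rescaling that covariate and inversely rescaling its coefficients leaves the law of the external data unchanged, and gives a regular parametric family for the internal data. With an unknown covariate distribution, no external sample size improves on the rate $n^{-1/2}$ for those coefficients.

## Web Appendix A

Positive constants $c,C$ may change between occurrences. They depend only on $p$ and $\kappa$, and on $P$ when an interior $P$ has been fixed. We take $n$ large throughout. By Assumption 3, $m,\ell\le C\log n$ and $H,K=n^{o(1)}$.

### A.1 The Relative Risk within a Subgroup

Let $z_k$ be the corner of the closure of $\Omega_k$ that minimizes $\theta^{\rm T}z$, and put $\alpha_k=\exp(\theta^{\rm T}z_k)$. On $\Omega_k$, write $Z_i=z_{ki}+\operatorname{sign}(\theta_i)X_i/H$ for $i\le d$. Then $X\in[0,1]^d$ has a conditional density $f_k$ with values in $[\kappa^{-2},\kappa^2]$. Put
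$$S=\sum_{i\le d}|\theta_i|X_i,\qquad W=\alpha_ke^{S/H},\qquad V=H(W-\alpha_k).$$
Since $dV/dS=W\asymp1$, the range of $V$ is an interval $[0,L_k]$ with $L_k\asymp1$. Also, $\|Z-z_k\|\le CV/H$.

For uniform $X$, the density of $S$ is symmetric and unimodal. It is at most $s^{d-1}/\{(d-1)!\prod_{i\le d}|\theta_i|\}$, with equality for $0<s<1/\kappa$. Hence the conditional density of $V$ satisfies
$$f_V(x)\asymp\delta(x)^{d-1},\qquad\delta(x)=\min(x,L_k-x). \tag{A.1}$$

For $M\ge1$, let $\mathcal E_M$ be either the polynomials of degree at most $M$, or the span of $1$ and $M$ functions $e^{-uw}$ with distinct $u\in(0,\kappa]$. For $\phi\in\mathcal E_M$, put $\|\phi\|^2=E_k\phi(W)^2$, and let $\|\phi\|_\infty$ be the supremum of $|\phi|$ over the range of $W$ on $\Omega_k$. Let $\|g\|_{\rm Lip}$ be the supremum norm of $g$ plus its Lipschitz constant.

**Lemma 1.** *For $\phi\in\mathcal E_M$ and Lipschitz $g$ on $[0,1]^d$,*
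$$\|\phi'\|_\infty\le CHM^2\|\phi\|_\infty,\qquad\|\phi\|_\infty\le CM^d\|\phi\|, \tag{A.2}$$
$$\left|\int_{[0,1]^d}\phi'(W)Wg(x)\,dx\right|\le CH\,r_d(M)^{1/2}\|g\|_{\rm Lip}\|\phi\|. \tag{A.3}$$

*Proof.* Erdélyi (2007, Theorem 2) shows that every linear combination $F$ of $e^{\tau_0x},\dots,e^{\tau_Mx}$ with real exponents satisfies
$$\sup_{[0,1]}|F'|\le C\Big(M^2+\sum_j|\tau_j|\Big)\sup_{[0,1]}|F|.$$
Rescale the range of $W$, which has length $L_k/H$, to $[0,1]$. The exponents remain bounded, so the first inequality in (A.2) follows. For polynomials it is Markov's inequality.

Consequently $|\phi(W)|\ge\|\phi\|_\infty/2$ for $V$ in an interval of length $cM^{-2}$. By (A.1), this interval has probability at least $cM^{-2d}$, which gives the second inequality.

We have $\partial\phi(W)/\partial x_1=|\theta_1|\phi'(W)W/H$. Integration by parts bounds the left side of (A.3) by
$$CH\|g\|_{\rm Lip}\left\{\int_{x_1=0}|\phi(W)|+\int_{x_1=1}|\phi(W)|+\|\phi\|\right\}.$$
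If $d=1$, the two faces are points, and (A.2) finishes the proof.

If $d\ge2$, the map $V$ sends Lebesgue measure on either face to a measure with density at most $C\delta^{d-2}$. This follows from the argument for (A.1) with $d-1$ summands, since the image of the face lies in $[0,L_k]$. Split each face integral at $\delta=M^{-2}$. By Cauchy–Schwarz and (A.1), it is at most
$$CM^{-2(d-1)}\|\phi\|_\infty+C\|\phi\|\left(\int_{\delta>M^{-2}}\delta^{d-3}\right)^{1/2}\le C\{M^{2-d}+r_d(M)^{1/2}\}\|\phi\|.\qquad\square$$

### A.2 Proof of Theorem 1(b)

Fix an interior $P$, a unit vector $v$ and a point $z_0\in[0,1]^p$. Let $0<\epsilon\le n^{-1/2}$ and $M\le C\log n$. For $0\le t\le\epsilon$, put
$$W_t=W\exp\{tv^{\rm T}(Z-z_0)\},\qquad\|\phi\|_t^2=E_k\phi(W_t)^2.$$
Up to a constant factor near 1, $W_t$ is the relative risk for $\theta+tv$. Lemma 1 therefore applies to it. Let $\gamma_k$ be any number such that
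$$|E_k\{\phi'(W_t)W_t\,v^{\rm T}(Z-z_0)\}|\le\gamma_k\|\phi\|_t\qquad(\phi\in\mathcal E_M,\ 0\le t\le\epsilon). \tag{A.4}$$
By (A.3) with $g=v^{\rm T}(Z-z_0)f_k$, one valid choice is $\gamma_k=CHr_d(M)^{1/2}$.

**Lemma 2.** *There is a smooth function $a(Z)$ such that, for every $k$ and $\phi\in\mathcal E_M$,*
$$E_k\{(1+a)\phi(W_\epsilon)\}=E_k\phi(W),\qquad E_ka^2\le\{1+o(1)\}\epsilon^2\gamma_k^2, \tag{A.5}$$
*uniformly in $k$. The function $a$ and each of its derivatives tend to zero uniformly.*

*Proof.* By (A.2), the derivative of $\|\phi\|_t^2$ is at most $CHM^{d+2}\|\phi\|_t^2$ in absolute value. Since $\epsilon HM^{d+2}\to0$, the norms $\|\cdot\|_t$ agree up to a factor $1+o(1)$. Integrating (A.4) gives
$$|E_k\phi(W)-E_k\phi(W_\epsilon)|\le\{1+o(1)\}\epsilon\gamma_k\|\phi\|_\epsilon.$$

Put $\eta=M^{-2d}/\log n$. Choose a smooth cutoff $0\le\chi(X)\le1$ that vanishes near the boundary of the cube and equals 1 at distance at least $\eta$ from it, with derivatives of order $s$ bounded by $C_s\eta^{-s}$. By (A.2),
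$$E_k\{\chi\,\phi(W_\epsilon)^2\}\ge(1-C/\log n)\|\phi\|_\epsilon^2.$$
There is thus a unique $\psi\in\mathcal E_M$ with
$$E_k\{\chi\,\psi(W_\epsilon)\phi(W_\epsilon)\}=E_k\phi(W)-E_k\phi(W_\epsilon)\qquad(\phi\in\mathcal E_M).$$
Taking $\phi=\psi$ gives $\|\psi\|_\epsilon\le\{1+o(1)\}\epsilon\gamma_k$. Define $a=\chi\,\psi(W_\epsilon)$ on $\Omega_k$. Then (A.5) holds.

The cutoff makes $a$ smooth across subgroups. As $\mathcal E_M$ is closed under differentiation, (A.2) bounds $a$ and each of its derivatives by $n^{-1/2+o(1)}$. $\square$

Let $P_\epsilon$ have coefficient $\theta+\epsilon v$, covariate density $(1+a)f$, both baseline hazards multiplied by $\exp(-\epsilon v^{\rm T}z_0)$, and the same censoring laws as $P$. Taking $\phi=1$ in (A.5) gives $E_ka=0$. Hence $P_\epsilon\in\mathcal P$, and the $p_k$ are unchanged.

Given $Z$, the likelihood ratio of an internal record is $1+O(\epsilon)$ uniformly. The Kullback–Leibler divergence for the internal sample is therefore
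$${\rm KL}_{\rm int}=\{1/2+o(1)\}\,nEa^2+O(n\epsilon^2). \tag{A.6}$$

For the external sample, take $\mathcal E_M$ to be the polynomials, with $M=C_1\ell$ for a large integer $C_1$. Reveal each subject's subgroup, censoring time, $\min(T,1)$ and $1(T\le1)$. The likelihood ratio of such a record has the form
$$\frac{E_k\{(1+a)W_\epsilon^ie^{-uW_\epsilon}\}}{E_k(W^ie^{-uW})},\qquad i\in\{0,1\},\quad0\le u\le\kappa,$$
and its denominator is bounded below.

Both $W$ and $W_\epsilon$ lie within $C/H$ of $\alpha_k$. Expand $w^ie^{-uw}$ about $\alpha_k$ to degree $M$. On this range, the remainder and its derivative are at most
$$\frac{(C/H)^M}{M!}\le\left(\frac{Ce}{MH}\right)^M\le(\ell H)^{-\ell}\le\rho^{-1}.$$
By (A.5), the Taylor polynomial contributes equally to the numerator and the denominator. The ratio thus differs from 1 by at most $C(E_k|a|+\epsilon)/\rho$. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives
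$${\rm KL}_{\rm ext}\le C\rho^{-1}n\epsilon^2H^2r_d(\ell). \tag{A.7}$$

Now set $z_0=0$, so that the baseline hazards are unchanged, and let $\epsilon=c_0(nR)^{-1/2}$ with $c_0\le1$. There are three cases.

1. If $R=\rho$, change only $\theta$. Even if all external covariates are revealed, the total divergence is at most $C(n+N)\epsilon^2\le Cc_0^2$.
2. If $R=H^2r_d(\ell)$, then (A.5)–(A.7) bound the total divergence by $Cc_0^2$.
3. Otherwise $J<\ell$ and $R=H^2r_d(J)$. Choose $P$ with no external censoring before time 1. Apply Lemma 2 with $M=J$ to the span of $1$ and $\exp\{-\Lambda_e(j/J)w\}$, $j\le J$. The published quantities are functions of multinomial counts whose probabilities depend only on the $p_k$ and the $\beta_k(j/J)$. By (A.5), their law is unchanged, and (A.6) bounds the total divergence by $Cc_0^2$.

In all three cases we may take $P$ to have $f=1$, all $\theta_i=1$, unit baseline hazards and no censoring before time 1. For small $c_0$, Pinsker's inequality bounds the total variation distance between the two laws of the data by $1/3$. The two values of $v^{\rm T}\theta$ differ by $\epsilon$. Every estimator therefore errs by at least $\epsilon/2$ with probability at least $1/3$ under one of the two laws. $\square$

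### A.3 Expansion of the Updated Estimator

All stochastic bounds in this section are uniform over $\mathcal P$. Write $O^*(b_n)$ for a quantity that is $O_P(n^\eta b_n)$ for every $\eta>0$.

The normalized log partial likelihood is concave. Its score at $\theta$ is a martingale with second moment at most $C/n$. Every risk set contains the subjects with $Y=1$, and both $\Pr(Y=1\mid Z)$ and $\Pr(\Delta=1)$ are bounded below. With probability tending to one, the negative Hessian therefore lies between $cI$ and $CI$ on any fixed bounded set. It follows that $\tilde\theta-\theta=O_P(n^{-1/2})$, and that $cI\le\hat{\mathcal I}\le CI$ with probability tending to one.

With probability tending to one, all external subgroup sizes satisfy $N_k\ge cN/K$. Condition on such sizes. The errors $e_{kj}=\tilde\beta_k(t_j)-\beta_k(t_j)$ are then independent across $k$. The Kaplan–Meier martingale representation (Fleming and Harrington, 1991, Section 3.2) gives
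$$Ee_{kj}^2\le C/N_k,\qquad|Ee_{kj}|\le(1-c)^{N_k}.$$
Bounding each covariance block by its trace, we obtain $E(ee^{\rm T})\le C(Km/N)I$.

Let $\mathbb P_n$ be the internal empirical measure, and define
$$\xi_{kj}=\frac{\mathbb P_n[1(Z\in\Omega_k)\{e^{-u_jW}-\beta_k(t_j)\}]}{p_kA_{kj}},\qquad\zeta_{kj}=\xi_{kj}-\frac{e_{kj}}{A_{kj}}.$$
Then $nE(\xi\xi^{\rm T})=\Gamma_0$ and $nE(\zeta\zeta^{\rm T})\le C\Gamma$.

There are $n^{o(1)}$ subgroup averages in the construction. By Chebyshev's inequality, at the true parameter values they are simultaneously within $O^*(n^{-1/2})$ of their expectations. The left side of the equation defining $\hat u_{kj}$ is monotone in $u$. On bounded sets, its slope is bounded away from zero and its second derivatives in $(u,\theta)$ are bounded. Thus $\hat u_{kj}-u_j$, $\hat B-B$ and $\hat\Gamma-\Gamma$ are all $O^*(n^{-1/2})$, and Taylor expansion gives
$$\hat u=u-\hat B(\tilde\theta-\theta)+\zeta+O^*(n^{-1}),$$
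where $u$ has $(k,j)$ entry $u_j$.

We have $\hat\Pi u=0$ and $\|\Pi\|,\|\hat\Pi\|\le n^{1/6}$. Also,
$$\hat\Pi-\Pi=\hat\Pi(\Gamma-\hat\Gamma)\Pi=O^*(n^{-1/6}).$$
Put $\hat\Psi=\hat{\mathcal I}+\hat B^{\rm T}\hat\Pi\hat B$. Substitution in (1) yields
$$\hat\Psi=\hat{\mathcal I}+B^{\rm T}\Pi B+o_P(1),\qquad\hat\Psi(\hat\theta-\theta)=B^{\rm T}\Pi\zeta+O_P(n^{-1/2}). \tag{A.8}$$

Let $\Psi=I+B^{\rm T}\Pi B$. Since $\Pi\Gamma\Pi=\Pi$, we have $E\|\Psi^{-1/2}B^{\rm T}\Pi\zeta\|^2\le C/n$. Moreover, $\hat\Psi\ge c\Psi$ with probability tending to one. Hence
$$\|\Psi^{1/2}(\hat\theta-\theta)\|=O_P(n^{-1/2}). \tag{A.9}$$

### A.4 Proof of Theorem 1(a)

By (A.9), it suffices to prove $\Psi\ge cRI$. If $m<J$, then $\{(m+1)H\}^{3(m+1)}>\bar\rho\ge\rho^{1/(6\kappa)}$, so $\ell\le\lceil18\kappa(m+1)\rceil$. In all cases, therefore,
$$\min(J,\ell)\le Cm. \tag{A.10}$$

Fix a unit vector $v$ and a coordinate $i$ with $|v_i|\ge p^{-1/2}$. Pair subgroups that differ only in coordinate $i$, either by $\lfloor H/2\rfloor$ categories or, if that covariate is binary, by its value. This gives at least $K/3$ disjoint pairs $(k,k')$, which we order so that
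$$v^{\rm T}(z_k-z_{k'})\ge1/(3\sqrt p).$$
By Cauchy–Schwarz, every nonzero contrast satisfies $v^{\rm T}B^{\rm T}\Pi Bv\ge(\lambda^{\rm T}Bv)^2/\lambda^{\rm T}\Gamma\lambda$. Suppose each pair supports a contrast with
$$(\lambda^{\rm T}Bv)^2/\lambda^{\rm T}\Gamma\lambda\ge cR'/K. \tag{A.11}$$
Normalize these contrasts so that $\lambda^{\rm T}Bv=1$, and add them. As $\Gamma$ is block diagonal, this gives $v^{\rm T}\Psi v\ge cR'$.

**Step 1: one reporting time.** We show $\Psi\ge c\min(\rho,H^2)I$. This is immediate for bounded $H$. For large $H$, take $\lambda_{km}=1$ and $\lambda_{k'm}=-1$, with all other entries zero. The vector $B_{km}/u_m$ lies in the closure of $\Omega_k$, and $u_m\ge1/(2\kappa)$. Hence $\lambda^{\rm T}Bv\ge c$. Since $W$ varies by at most $C/H$ within a subgroup,
$$\lambda^{\rm T}\Gamma\lambda\le CK(H^{-2}+m/\bar\rho)\le CK/\min(\rho,H^2).$$
The last inequality uses $\bar\rho\ge mH^2$ when $m\ge2$, and $n^{1/6}\ge H^2$ when $m=1$.

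By (A.10), this proves the theorem if $d\ge3$ or if $m$ is below a fixed constant. It remains to prove (A.11) with $R'=H^2r_d(m)$ for $d\in\{1,2\}$ and large $m$.

**Step 2: a polynomial concentrated at the lowest-risk corners.** Put $L=L_k+L_{k'}$, $b=\lfloor m/8\rfloor$ and $h=L/b^2\asymp m^{-2}$. With $\mathsf T_b$ the Chebyshev polynomial, define
$$G(x)=\frac1{x+h}\left\{1-\frac{\mathsf T_b(1-2x/L)}{\mathsf T_b(1+2/b^2)}\right\},\qquad Q(x)=\int_x^LG(y)^4\,dy.$$
The expression in braces vanishes at $x=-h$. So $G$ is a polynomial, and $Q$ has degree $4b-3\le m/2$. Convexity on $[1,\infty)$ and $\mathsf T_b'(1)=b^2$ give $\mathsf T_b(1+2/b^2)\ge3$. Therefore, on $[0,L]$,
$$2/3\le(x+h)G(x)\le4/3,\qquad0\le Q(x)\le C(x+h)^{-3}. \tag{A.12}$$

**Step 3: approximation using the reporting times.** We construct $q(y)=\sum_{j\le m}q_je^{-u_jy}$ such that, for $0\le x\le L$ and $y=\alpha_k+\alpha_{k'}+x/H$,
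$$|q(y)-Q(x)|\le1,\qquad|q'(y)-HQ'(x)|\le1,\qquad\sum_j|q_j|\le C^m(mH)^{m/2}. \tag{A.13}$$

Write $Q(x)=\sum_{i\le m/2}\nu_ix^i$. Since $|Q|\le Cm^6$ on $[0,L]$, expansion in Chebyshev polynomials gives $\sum_i|\nu_i|\le C^m$. For an entire function $F(u)$, put $\Phi(F)=\sum_i\nu_i(-H)^iF^{(i)}(0)$. Then $\Phi(e^{-uw})=Q(Hw)$ and $\Phi(-ue^{-uw})=HQ'(Hw)$. Cauchy's estimates give
$$|\Phi(F)|\le C^mH^{m/2}\lfloor m/2\rfloor!\,\max_{|u|\le1}|F(u)|.$$

Let $\pi_j$ be the Lagrange basis polynomials for the nodes $u_1,\dots,u_m$. These nodes lie in $[0,\kappa]$ and are at least $1/(2\kappa m)$ apart. On the complex unit disc,
$$|\pi_j|\le\frac{(Cm)^{m-1}}{(j-1)!\,(m-j)!}\le C^m.$$
Set $q_j=e^{u_j(\alpha_k+\alpha_{k'})}\Phi(\pi_j)$. The last bound in (A.13) follows.

For $0\le w\le L/H$, the $m$th derivatives in $u$ of $e^{-uw}$ and $-ue^{-uw}$ are at most $C^mH^{1-m}$ on $|u|\le\kappa$. By the Hermite–Genocchi formula, their interpolation errors on the unit disc are at most $C^mH^{1-m}/m!$. Applying $\Phi$ bounds the two errors in (A.13) by $C^m\lfloor m/2\rfloor!/m!$, which is at most 1 for large $m$.

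**Step 4: the contrast.** Take $\lambda_{kj}=-\lambda_{k'j}=q_jA_{kj}A_{k'j}$. Let $(Z,W,V)$ and $(Z',W',V')$ be independent draws from subgroups $k$ and $k'$. Direct substitution gives
$$\lambda^{\rm T}Bv=-E\{v^{\rm T}(Z-Z')\,WW'q'(W+W')\}, \tag{A.14}$$
$$\lambda^{\rm T}\Gamma_0\lambda=\frac{\operatorname{Var}E\{W'q(W+W')\mid W\}}{p_k}+\frac{\operatorname{Var}E\{Wq(W+W')\mid W'\}}{p_{k'}}. \tag{A.15}$$

By (A.1), the density of $V+V'$ is at most $Cx^{2d-1}$, and is at least $cx^{2d-1}$ near zero. Define
$$\mu=E\,G(V+V')^4,\qquad\mu_1=E\{(V+V')G(V+V')^4\},\qquad\mu_2=\int_0^Lx^{d-1}(x+h)^{2d-6}\,dx.$$
Using (A.12) and integrating, we find
$$\begin{array}{llll}d=1:&\mu\asymp h^{-2},&\mu_1\le Ch^{-1},&\mu_2\le Ch^{-3};\\ d=2:&\mu\asymp\log(1/h),&\mu_1\le C,&\mu_2\le C\log(1/h).\end{array}$$
In both cases, $1+\mu_1=o(\mu)$ as $m\to\infty$, and $1+\mu_2\le C\mu^2/r_d(m)$.

We have $v^{\rm T}(Z-Z')\ge c-C(V+V')/H$ and $-Q'=G^4$. For large $m$, (A.13) and (A.14) give
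$$\lambda^{\rm T}Bv\ge cH\mu-C\mu_1-C\ge cH\mu.$$
Next, (A.1) and (A.12) give
$$E\,Q(x+V')\le C\int_0^\infty y^{d-1}(x+y+h)^{-3}\,dy\le C(x+h)^{d-3},$$
and the same holds with $V$ in place of $V'$. Thus (A.13) and (A.15) give $\lambda^{\rm T}\Gamma_0\lambda\le CK(1+\mu_2)$. Finally,
$$(Km/\bar\rho)\|\lambda\|^2\le KmC^m(mH)^{-2m}\le K.$$
Hence $\lambda^{\rm T}\Gamma\lambda\le CK\mu^2/r_d(m)$. This proves (A.11) with $R'=H^2r_d(m)$, and (A.10) completes the proof. $\square$

### A.5 Proof of Theorem 2

**(a)** Here $m=1$, and all population quantities are evaluated under $P_n$. The Lipschitz condition gives $\|f_k-1\|_{\rm Lip}\le C/H$. Expanding $e^{-u_1W}$ in $S/H$, we obtain, uniformly in $k$,
$$B_{k1}=u_1z_k^{\rm T}+O(1/H),\qquad(\Gamma_0)_{kk}=\frac{u_1^2\sigma^2\{1+o(1)\}}{p_kH^2}.$$
Since $\bar\rho/H^2\to\infty$, the term $K/\bar\rho$ is negligible beside $(\Gamma_0)_{kk}$. Therefore
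$$H^{-2}v^{\rm T}B^{\rm T}\Pi Bv=H^{-2}\min_{s\in\mathbb R}\sum_k\frac{(B_{k1}v-s)^2}{\Gamma_{kk}}\longrightarrow\frac{v^{\rm T}\Sigma_Zv}{\sigma^2}.$$

For the same reason, the contribution of the errors $e_{k1}$ to $\sqrt nH^{-1}B^{\rm T}\Pi\zeta$ is $o_P(1)$. The remaining term $\sqrt nH^{-1}B^{\rm T}\Pi\xi$ is a sum of $n$ independent centered vectors, each bounded by $n^{-1/3+o(1)}$. Its covariance tends to $\Sigma_Z/\sigma^2$. Lindeberg's theorem and (A.8) give the result.

**(b)** Use the polynomial construction of A.2 with $z_0=EZ$ and $\epsilon=1/(H\sqrt n)$. We sharpen the constant in (A.4). Write
$$v^{\rm T}(Z-z_0)f_k=g_k+g,\qquad g_k=v^{\rm T}(z_k-z_0),\qquad\|g\|_{\rm Lip}\le C/H.$$
Since $d\ge3$, (A.3) bounds the contribution of $g$ by $C\|\phi\|_t$.

Let $\omega_t$ be the density $\omega$ for the coefficient $\theta+tv$. It is continuously differentiable and vanishes at the ends of its support. Changing variables to $S$, integrating by parts and applying Cauchy–Schwarz gives
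$$\left|\int_{[0,1]^d}\phi'(W_t)W_t\,dx\right|\le HI_{\omega_t}^{1/2}(1+C/H)\|\phi\|_t.$$
The derivative $\omega_t'$ is a constant multiple of the difference of the two face densities. The bounds in A.1 therefore give $(\omega_t')^2/\omega_t\le C$, and $I_{\omega_t}\to I_\omega$ by dominated convergence. We may thus take $\gamma_k=H\{|g_k|I_\omega^{1/2}+o(1)\}$, uniformly in $k$.

Now $\sum_kp_kg_k^2\to v^{\rm T}\Sigma_Zv$ and $\rho\to\infty$. By (A.5)–(A.7), the total divergence of $P_\epsilon$ from $P$ is at most
$$\tfrac12I_\omega\,v^{\rm T}\Sigma_Zv+o(1).$$
In particular, $P_\epsilon$ is a local sequence. The statistic $H\sqrt n(\check\theta-\theta)$ converges to $N(0,\Sigma)$ under $P$ and to $N(v,\Sigma)$ under $P_\epsilon$.

Kullback–Leibler divergence does not increase on passing to a statistic, and it is lower semicontinuous under weak convergence. The divergence between the two normal limits is therefore finite for every unit $v$, so $\Sigma$ is nonsingular. It follows that $v^{\rm T}\Sigma^{-1}v\le I_\omega\,v^{\rm T}\Sigma_Zv$ for every unit $v$. Inverting this matrix inequality proves (b). $\square$

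### A.6 Proof of Proposition 1

The function $\mathcal L_k(u)=E_ke^{-uW}$ is an analytic bijection from $\mathbb R$ onto $(0,\infty)$ with negative derivative. The curves determine the analytic function $\mathcal L_k\circ\mathcal L_{k'}^{-1}$ on $(\beta_{k'}(1),1)$, and hence on $(0,\infty)$. Since $-u^{-1}\log\mathcal L_k(u)\to\alpha_k$ as $u\to\infty$, they determine
$$\lim_{s\downarrow0}\frac{\log\mathcal L_k\{\mathcal L_{k'}^{-1}(s)\}}{\log s}=\exp\{\theta^{\rm T}(z_k-z_{k'})\}.$$
The vector $z_k-z_{k'}$ is the known translation carrying the closure of $\Omega_{k'}$ to that of $\Omega_k$. These translations span $\mathbb R^p$, so the curves determine $\theta$. $\square$
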